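# A Short Proof of the Semidefinite Formulation for Minimax Stochastic Linear Optimization with Random Objective

Claude

*Autonomous unpublished manuscript*

Bertsimas, Doan, Natarajan, and Teo showed that a risk-averse minimax two-stage linear problem, whose second-stage costs have known mean and covariance, is equivalent to a semidefinite optimization problem. We give a short proof that invokes no duality, minimax, or separation theorem. We maximize one polynomial over a compact set and read a nearly worst-case distribution from the first-order condition. The proof assumes a nonempty bounded two-stage feasible set, a positive definite covariance matrix, and a convex nondecreasing piecewise linear disutility. These conditions follow from the original hypotheses. The same calculation gives asymptotically extremal distributions. It also gives the formulation for a random right-hand side when the dual feasible region is a polytope with known extreme points.

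*Key words*: minimax stochastic optimization; moments; semidefinite optimization; analytic center

*MSC2000 subject classification*: Primary: 90C47, 90C22; secondary: 90C15

## 1. Introduction

We study the risk-averse minimax problem

$$
Z=\min_{x\in X}\big(c'x+Z(x)\big),\qquad Z(x)=\sup_{P\in\mathcal P}\mathbb E_P\big[\mathbb U(\mathcal Q(\tilde q,x))\big],\tag{1}
$$

where

$$
\mathcal Q(q,x)=\min_{w\in X(x)}q'w,\qquad X(x)=\{w\in\mathbb R^p: Ww=h-Tx,\ w\ge0\}.
$$

The decision $x\in X=\{x\in\mathbb R^n:Ax=b,\ x\ge0\}$ is fixed first, and the recourse $w$ is selected once the cost vector $\tilde q$ has been observed. A decision with $X(x)=\varnothing$ is treated as infeasible. The class $\mathcal P$ contains all distributions on $\mathbb R^p$ with $\mathbb E_P[\tilde q]=\mu$ and $\mathbb E_P[\tilde q\tilde q']=Q$. Risk aversion enters through

$$
\mathbb U(z)=\max_{k=1,\dots,K}(\alpha_kz+\beta_k),\qquad \alpha_k\ge0.
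$$

Minimax stochastic linear optimization goes back to Žáčková [12]. Delage and Ye [2] solve a broad class of moment-based models in polynomial time by the ellipsoid method. For problem (1), Bertsimas et al. [1, Theorem 2.1] obtain a single semidefinite problem with $K$ matrix constraints of order $p+1$. Their proof dualizes the moment problem by the theorem of Isii [4], shows that the resulting quadratic majorant is convex, and applies the minimax theorem of Sion [7] to each piece of $\mathbb U$. A separate argument [1, §2.2] constructs extremal distributions from a dual semidefinite problem.

Later treatments cover more general models and also rest on duality theorems. Wiesemann et al. [11] and Kuhn et al. [5] dualize the moment problem. Zhen et al. [13] avoid semi-infinite duality by using finite-dimensional convex duality. The route closest to ours is to split the moment matrix into conditional moment matrices and realize these by a mixture, as in [1, §2.2]; see Unluturk et al. [9] for a recent use of this technique. To prove the theorem of [1] that way, one needs semidefinite and linear strong duality, together with a separate treatment of pieces that have probability zero.

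We obtain the conditional moment matrices by differentiation instead. Two earlier ideas are used.

- The first is the analytic center of Sonnevend [8] and Renegar [6]. It is standard that inverse slack matrices at such a center are, after scaling, dual feasible (see Vandenberghe and Boyd [10]). Güler et al. [3] develop linear programming duality from the logarithmic barrier by calculus alone. Lemma 2.1 below is a version of this argument, proved in full.
- The second is to supply missing variance by a rare, large perturbation. We take this from the proof of [1, Theorem 2.2].

Our contribution is the observation that these two steps already prove the whole theorem. We are not aware of an earlier proof along these lines.

### 1.1. Contributions and paper outline

Two assumptions are in force in §2.

**Assumption 1.** *The set $G=\{(x,w):x\in X,\ w\in X(x)\}$ is nonempty and bounded.*

**Assumption 2.** *The moments are finite and $Q\succ\mu\mu'$.*

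The hypotheses in [1] are Assumption 2 and three further conditions: $X$ is nonempty and bounded, the recourse is complete, and $\{\lambda:W'\lambda\le q\}\ne\varnothing$ for every $q$. These imply Assumption 1. Indeed, complete recourse makes $G$ nonempty. If $e$ is the vector of ones and $W'\lambda\le-e$, then $e'w\le-\lambda'(h-Tx)$ on $G$, so $G$ is bounded.

We omit complete recourse because, read literally, it conflicts with the third condition. Adding nonnegative solutions of $Ww=z$ and $Ww=-z$, for some $z\neq0$, gives a nonzero $w\ge0$ with $Ww=0$. Then $0=\lambda'Ww\le-e'w<0$. What the proof in [1] uses is that the recourse sets are nonempty and bounded, and Assumption 1 covers that case.

The paper is organized as follows.

1. In §2.1, we prove the semidefinite formulation of (1), including attainment and the correspondence of optimal decisions. The tools are compactness, the derivative of $\log\det$, and Schur complements.
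2. In §2.2, we recover the extremal distribution theorem of [1] from the same calculation. We also show that one distribution serves all first-stage decisions at once.
3. In §3, we apply the argument to a random right-hand side, when the dual feasible region is a polytope with known extreme points.

## 2. Uncertainty in objective

Write $A\cdot B=\operatorname{tr}(AB)$ for symmetric matrices, and let $X_0=\{x\in X:X(x)\ne\varnothing\}$. For each $x\in X_0$, the function $q\mapsto\mathbb U(\mathcal Q(q,x))$ is Lipschitz in the Euclidean norm with constant

$$
\Lambda=\Big(\max_k\alpha_k\Big)\max_{(x,w)\in G}\|w\|,
$$

because maxima and minima preserve a common Lipschitz constant. In particular, the expectations in (1) are finite for $x\in X_0$.

### 2.1. Semidefinite optimization formulation

We begin with the lemma that produces the conditional moments.

**Lemma 2.1.** *Let $D$ be a nonempty compact convex subset of a Euclidean space. Let $\gamma$ be a real affine function, let $L_1,\dots,L_K$ be affine maps into the symmetric $d\times d$ matrices, and let $M\succ0$. Then the problem*

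$$
\phi^*=\min\{\gamma(u)+M\cdot S:\ u\in D,\ S\succeq L_k(u)\ \ \forall k\}\tag{2}
$$

*has an optimal solution. Moreover, for each $\delta>0$ there are $M_1,\dots,M_K\succ0$ with $\sum_kM_k=M$ such that*

$$
\gamma(u)+\sum_{k=1}^KM_k\cdot L_k(u)\ \ge\ \phi^*-Kd\delta\qquad\forall u\in D.\tag{3}
$$

**Proof.** Regard $\phi=\gamma(u)+M\cdot S$ and $B_k=S-L_k(u)$ as affine functions of $(u,S)$. Let $F_t$ be the closed set of feasible points with $\phi\le t$. On this set, $B_1\succeq0$ and

$$
\lambda_{\min}(M)\operatorname{tr}B_1\le M\cdot B_1\le t-\gamma(u)-M\cdot L_1(u).
$$

Hence $F_t$ is compact. It is nonempty for large $t$, so the minimum in (2) is attained.

Set $t=\phi^*+\delta$, and let $(u^\circ,S^\circ)$ maximize the polynomial

$$
(t-\phi)\prod_{k=1}^K\det B_k
$$

over $F_t$. The maximum is positive, as one sees by adding a small positive multiple of the identity to an optimal $S$ in (2). Therefore $B_k^\circ\succ0$ and $\epsilon:=t-\phi^\circ\in(0,\delta]$, where the superscript denotes values at the maximizer. Define $M_k=\epsilon(B_k^\circ)^{-1}\succ0$.

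Take any $u\in D$ and any symmetric $S$. A short step from $(u^\circ,S^\circ)$ toward $(u,S)$ stays in $F_t$, so the logarithm of the polynomial has a nonpositive derivative in that direction:

$$
-\frac{\phi-\phi^\circ}{\epsilon}+\sum_k(B_k^\circ)^{-1}\cdot(B_k-B_k^\circ)\le0.
$$

Multiplying by $\epsilon$ gives $\phi-\sum_kM_k\cdot B_k\ge\phi^\circ-Kd\epsilon$. Consequently,

$$
\gamma(u)+\sum_kM_k\cdot L_k(u)+\Big(M-\sum_kM_k\Big)\cdot S\ \ge\ \phi^*-Kd\delta .
$$

Because $S$ is arbitrary, its coefficient must vanish. What remains is (3). □

We now prove the theorem of Bertsimas et al. [1, Theorem 2.1].

**Theorem 2.1.** *Under Assumptions 1 and 2, problem (1) is equivalent to*

$$
\begin{aligned}
Z_{\rm SDP}=\min_{x,Y,y,y_0,w_k}\quad&c'x+Q\cdot Y+\mu'y+y_0\\
\text{s.t.}\quad&\begin{pmatrix}Y&\frac12(y-\alpha_kw_k)\\ \frac12(y-\alpha_kw_k)'&y_0-\beta_k\end{pmatrix}\succeq0,\quad\forall k=1,\dots,K,\\
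&Ww_k+Tx=h,\quad w_k\ge0,\quad\forall k=1,\dots,K,\\
&Ax=b,\quad x\ge0.
\end{aligned}\tag{4}
$$

*That is, both minima are attained, $Z=Z_{\rm SDP}$, and the two problems have the same optimal first-stage decisions.*

**Proof.** Let $D$ be the set of $u=(x,w_1,\dots,w_K)$ with $x\in X$ and $w_k\in X(x)$ for all $k$. Put $\gamma(u)=c'x$ and

$$
M=\begin{pmatrix}Q&\mu\\ \mu'&1\end{pmatrix},\qquad
S=\begin{pmatrix}Y&\frac12y\\ \frac12y'&y_0\end{pmatrix},\qquad
L_k(u)=\begin{pmatrix}0&\frac12\alpha_kw_k\\ \frac12\alpha_kw_k'&\beta_k\end{pmatrix}.
$$

Then (4) is problem (2) with $d=p+1$. Assumptions 1 and 2 give the hypotheses of Lemma 2.1.

*Upper bound.* Let $(u,S)$ be feasible and write $\hat q=(q',1)'$. For all $q$ and $k$,

$$
\hat q'S\hat q\ge\hat q'L_k(u)\hat q=\alpha_kq'w_k+\beta_k\ge\alpha_k\mathcal Q(q,x)+\beta_k.
$$

Maximizing over $k$ and taking expectations gives

$$
Z(x)\le M\cdot S.\tag{5}
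$$

*Lower bound.* Fix $\delta\in(0,1)$, and write the matrices from Lemma 2.1 as

$$
M_k=\begin{pmatrix}V_k&v_k\\ v_k'&\pi_k\end{pmatrix}.
$$

The numbers $\pi_k$ are positive and sum to one. Let $\tilde m$ take the value $m_k=v_k/\pi_k$ with probability $\pi_k$. Then $\mathbb E[\tilde m]=\mu$, and Schur complements give

$$
R:=Q-\mathbb E[\tilde m\tilde m']=\sum_k\big(V_k-v_kv_k'/\pi_k\big)\succ0.
$$

Let $\tilde r$ be normal with mean zero and covariance $R$. Let $\tilde\theta$ equal $1/\delta$ with probability $\delta^2$ and zero otherwise, so that $\mathbb E[\tilde\theta^2]=1$ and $\mathbb E[\tilde\theta]=\delta$. Take $\tilde m,\tilde r,\tilde\theta$ independent, and let $P_\delta$ be the distribution of

$$
\tilde q=\tilde m+\tilde\theta\tilde r.
$$

Then $P_\delta\in\mathcal P$ and $\mathbb E\|\tilde q-\tilde m\|\le\delta\sqrt{\operatorname{tr}Q}$.

Given $x\in X_0$, choose $w_k\in X(x)$ optimal for the cost vector $m_k$. For the resulting $u\in D$,

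$$
\sum_kM_k\cdot L_k(u)=\sum_k\pi_k\big(\alpha_k\mathcal Q(m_k,x)+\beta_k\big)\le\mathbb E\big[\mathbb U(\mathcal Q(\tilde m,x))\big].
$$

Replacing $\tilde m$ by $\tilde q$ changes the last expectation by at most $\Lambda\delta\sqrt{\operatorname{tr}Q}$. With $C=K(p+1)+\Lambda\sqrt{\operatorname{tr}Q}$, inequality (3) therefore yields

$$
c'x+\mathbb E_{P_\delta}\big[\mathbb U(\mathcal Q(\tilde q,x))\big]\ \ge\ Z_{\rm SDP}-C\delta\qquad\forall x\in X_0.\tag{6}
$$

Letting $\delta\downarrow0$ shows that $c'x+Z(x)\ge Z_{\rm SDP}$ on $X_0$.

*Optimal decisions.* By (5), the $x$-component of any optimal solution of (4) attains this lower bound. It is thus optimal in (1), and $Z=Z_{\rm SDP}$. Conversely, let $x$ be optimal in (1). Applying what we have proved with $X$ replaced by $\{x\}$ extends $x$ to a feasible solution of (4) with value $c'x+Z(x)=Z_{\rm SDP}$. □

In this proof, one directional derivative does the work of both theorems cited in [1]. Varying $S$ gives the moment conditions, in place of Isii's theorem. Varying $u$ gives an inequality for all recourse decisions simultaneously, in place of Sion's theorem. There is no need to show first that a quadratic majorant is convex. Pieces of probability zero do not arise, because each $M_k$ is positive definite by construction.

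### 2.2. Extremal distribution

For $x\in X_0$, let $Z_D(x)$ be the optimal value of (4) with $x$ fixed and the term $c'x$ deleted. The dual problem considered in [1] is

$$
\begin{aligned}
Z_{DD}(x)=\max_{M_k,\lambda_k}\quad&\sum_{k=1}^K\big((h-Tx)'\lambda_k+\beta_k\pi_k\big)\\
\text{s.t.}\quad&\sum_{k=1}^KM_k=M,\\
&M_k=\begin{pmatrix}V_k&v_k\\ v_k'&\pi_k\end{pmatrix}\succeq0,\quad W'\lambda_k\le\alpha_kv_k,\quad\forall k=1,\dots,K.
\end{aligned}
$$

Part (a) of the next theorem is [1, Theorem 2.2]. Part (b) provides one distribution that works against every first-stage decision.

**Theorem 2.2.** *Suppose Assumptions 1 and 2 hold.*

*(a) For each $x\in X_0$, we have $Z(x)=Z_D(x)=Z_{DD}(x)$. The distributions $P_\delta$ constructed with $X$ replaced by $\{x\}$ attain this value in the limit $\delta\downarrow0$.*

*(b) Under the distribution $P_\delta$ constructed for $X$ itself, every $x\in X_0$ has expected total cost at least $Z-C\delta$. In particular,*

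$$
Z=\sup_{P\in\mathcal P}\ \inf_{x\in X_0}\Big(c'x+\mathbb E_P\big[\mathbb U(\mathcal Q(\tilde q,x))\big]\Big).
$$

**Proof.** Part (b) follows from (6) and the inequality $\sup\inf\le\inf\sup$.

For part (a), take $X=\{x\}$ and $c=0$. Theorem 2.1 and (6) give $Z(x)=Z_D(x)$ and the convergence. By linear programming duality, maximizing over the $\lambda_k$ turns the objective defining $Z_{DD}(x)$ into $\min_{u\in D}\sum_kM_k\cdot L_k(u)$. This is a continuous function of $(M_1,\dots,M_K)$ on a compact set, so its maximum is attained. If $(u,S)$ is optimal for $Z_D(x)$, then

$$
\sum_kM_k\cdot L_k(u)\le\sum_kM_k\cdot S=Z_D(x).
$$

Hence $Z_{DD}(x)\le Z_D(x)$. The reverse inequality follows from (3) as $\delta\downarrow0$. □

## 3. Uncertainty in right-hand side

Now let $q$ be fixed, and let $\mathcal P$ consist of the distributions of $\tilde h\in\mathbb R^r$ with mean $\mu$ and second moment matrix $Q$. The general problem is shown in [1, Theorem 3.1] to be NP-hard. We treat only the case of explicitly known dual extreme points, recovering [1, Theorem 3.2].

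**Assumption 3.** *The set $X$ is nonempty and bounded, and $\{\lambda:W'\lambda\le q\}$ is a nonempty polytope with known extreme points $\lambda_1,\dots,\lambda_N$.*

The dual region is such a polytope whenever it is nonempty and the recourse is complete. By linear programming duality, the second-stage cost is $\mathcal Q(h,x)=\max_i(h-Tx)'\lambda_i$. Keep $M$ and $S$ as in §2.1, and define

$$
L_{ki}(x)=\begin{pmatrix}0&\frac12\alpha_k\lambda_i\\ \frac12\alpha_k\lambda_i'&\beta_k-\alpha_k\lambda_i'Tx\end{pmatrix}.
$$

**Theorem 3.1.** *Under Assumptions 2 and 3,*

$$
\min_{x\in X}\Big(c'x+\sup_{P\in\mathcal P}\mathbb E_P\big[\mathbb U(\mathcal Q(\tilde h,x))\big]\Big)
=\min\big\{c'x+M\cdot S:\ x\in X,\ S\succeq L_{ki}(x)\ \ \forall k,i\big\},
$$

*and the two problems have the same optimal first-stage decisions.*

**Proof.** With $\hat h=(h',1)'$, we have $\mathbb U(\mathcal Q(h,x))=\max_{k,i}\hat h'L_{ki}(x)\hat h$. The upper bound follows as in (5).

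For the lower bound, apply Lemma 2.1 with $D=X$, $\gamma(x)=c'x$, and the $KN$ maps $L_{ki}$. Let $\pi_{ki}>0$ be the last diagonal entry of $M_{ki}$. Because $M_{ki}\succ0$, the matrix $M_{ki}/\pi_{ki}$ equals $\mathbb E[\hat h\hat h']$ for a normal distribution of $\tilde h$. The mixture $P$ of these distributions with weights $\pi_{ki}$ belongs to $\mathcal P$. Bounding the maximum below by the piece $(k,i)$ on component $(k,i)$ gives

$$
\mathbb E_P\big[\mathbb U(\mathcal Q(\tilde h,x))\big]\ge\sum_{k,i}M_{ki}\cdot L_{ki}(x)\qquad\forall x\in X.
$$

Apply (3) and let $\delta\downarrow0$. The statement on optimal decisions follows as in Theorem 2.1. □
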